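# Federated Submodular Maximization: Optimal Client Participation and Bit Complexity in Logarithmically Many Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated subset selection, a server maximizes the average of monotone submodular functions held by its clients. It hears from a random sample of them, and each sampled client uploads only $b$ bits. For a matroid of rank $r$ on $m$ elements, Rafiey, Namani and Charalambides (2025) obtained a $(\frac12-\varepsilon)$-approximation by sampling $\tilde O(\rho^2(m/b)^2/\varepsilon^2)$ clients in each of $r$ rounds. Here $\rho=r\lambda/\mathtt{OPT}$, and $\lambda$ bounds a client's value for one element. We obtain a $(1-1/\mathrm e-\varepsilon)$-approximation in $O(\varepsilon^{-2}\log m)$ rounds from
$$O\Big(\frac{\rho}{\varepsilon^2}\Big(\frac mb+\log\frac{\mathrm em}{r}\Big)\Big)$$
clients **in total**, for every $b\ge1$. For fixed $\varepsilon$ and $m/r$ above a constant, this number is optimal up to a constant factor. The lower bound allows arbitrary encodings, unlimited interaction and any constant approximation ratio. We also show that the factor $\varepsilon^{-2}$ cannot be improved in general.

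## 1. Introduction

Choosing a few movies to recommend, or a few facilities to open, is a subset selection problem with diminishing returns. The objective $F:2^E\to\mathbb R_{\ge0}$ in such problems is *submodular*: for $S\subseteq T\subseteq E$ and $e\notin T$,
$$F(S\cup\{e\})-F(S)\ge F(T\cup\{e\})-F(T).$$
When $F$ averages the preferences of a large population, no single machine can evaluate it. We determine how many members of the population must be consulted, as a function of how much each one may say.

**Problem definition and setting.** There are $n$ clients and a common ground set $E$ of size $m$. Client $i$ holds a monotone submodular function $f_i$ with $f_i(\emptyset)=0$, and has a weight $p_i$. The weights sum to one. Given a matroid $\mathcal M=(E,\mathcal I)$ of rank $r$, the server seeks a set of value close to
$$\mathtt{OPT}=\max_{S\in\mathcal I}F(S),\qquad F=\sum_{i=1}^np_if_i .$$

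**Client participation and heterogeneity.** Clients are drawn independently according to their weights. We write $N$ for the number of draws over the whole execution. The server knows numbers $\lambda$ and $\rho$ such that
$$f_i(\{e\})\le\lambda\ \text{ for all } i,e,\qquad \rho\ge r\lambda/\mathtt{OPT}.\tag{1}$$
Since $\mathtt{OPT}\le r\lambda$, we have $\rho\ge1$.

**Bit complexity.** In an *$(N,b)$-protocol*, each of the $N$ drawn clients sends at most $b$ bits, and the server learns nothing else about it. Local computation, shared randomness and messages from the server are not charged. A protocol has *ratio* $\alpha$ if it always outputs an independent set $S$, and $\mathbb E[F(S)]\ge\alpha\,\mathtt{OPT}$ on every instance satisfying (1).

### 1.1. Our contributions

- We give a protocol with ratio $1-1/\mathrm e-\varepsilon$ that uses $O(\rho\varepsilon^{-2}(m/b+\log(\mathrm em/r)))$ clients and $O(\varepsilon^{-2}\log m)$ rounds (Theorem 3.1). Each drawn client speaks once, and the server needs only sums of the replies.

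- We prove that every constant ratio requires $\Omega(\rho(m/b+\log(m/r)))$ clients once $m/r$ exceeds a constant (Theorem 4.1). At fixed accuracy, this settles the trade-off in $m,r,b$ and $\rho$ with no logarithmic gap. On modular objectives our protocol has ratio $1-\varepsilon$, and there the bounds match in $\varepsilon$ as well.

- We prove that ratio $1-1/\mathrm e-\varepsilon$ itself requires $\Omega(\rho\varepsilon^{-2}\log(m/r))$ clients when $r$ and $m/r$ exceed a polynomial in $1/\varepsilon$ (Theorem 4.2). In that range our client bound is tight in every parameter for $m/\log(m/r)\le b\le m$.

| Method | Ratio | Clients over all rounds | Rounds |
|---|---|---|---|
| Rafiey et al. (2025), Thm 3.1 | $\frac12-O(\varepsilon)$ | $\tilde O(r\rho^2(m/b)^2\varepsilon^{-2})$ | $r$ |
| Rafiey et al. (2025), Thm 4.1 | $\frac12-O(\varepsilon)$ | $\tilde O(r^2\rho^2(m/b)^2\varepsilon^{-4})$ | $O(\varepsilon^{-2}\log m\log\frac r\varepsilon)$ |
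| Rafiey et al. (2025), Thm B.1 | $1-\frac1{\mathrm e}-O(\varepsilon)$ | $\tilde O(r^2\rho^2(m/b)^2\varepsilon^{-5})$ | $O(\varepsilon^{-3}\log m\log\frac r\varepsilon)$ |
| **This paper, Thm 3.1** | $1-\frac1{\mathrm e}-\varepsilon$ | $O(\rho(\frac mb+\log\frac{\mathrm em}r)\varepsilon^{-2})$ | $O(\varepsilon^{-2}\log m)$ |
| **This paper, Thm 4.1** | any constant | $\Omega(\rho(\frac mb+\log\frac mr))$ | any |

*Table 1: Guarantees with $b$ bits per client. For the earlier results, we set the additive error to $\varepsilon\,\mathtt{OPT}$ in the stated sample sizes and multiply by the number of rounds.*

### 1.2. Related work

The centralized problem admits ratio $1-1/\mathrm e$ (Călinescu et al., 2011), and ratio $1-1/\mathrm e-\varepsilon$ with nearly linearly many oracle queries (Terao, 2026). Balkanski et al. (2019), Chekuri and Quanrud (2019) and Ene et al. (2019) approach this ratio in $O(\log^2m)$ adaptive rounds at fixed accuracy. These works assume an oracle for $F$. Stochastic gradient methods (Hassani et al., 2017; Mokhtari et al., 2018; Zhang et al., 2022) tolerate sampling noise, but they count gradient evaluations rather than clients and bits.

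In the federated setting, Wang et al. (2023) study privacy with full participation, and Tran et al. (2026) study Byzantine clients. Rafiey (2024) gives continuous greedy algorithms with an additive error that depends on heterogeneity. He also gives a discrete algorithm that needs an importance factor for every client, which places it outside our sampling model. The closest work is Rafiey et al. (2025), who formulated the trade-off studied here and proved the upper bounds in Table 1.

Our algorithm builds on three known ideas:

- the non-oblivious gradient of Zhang et al. (2022), a continuous form of the potential of Filmus and Ward (2014);
- the square-root regularizer, which removes a logarithm from bandit regret (Audibert et al., 2014);
- weighted entropy for rewards of different scales (Bubeck et al., 2017), with one copy of an action for each learning rate (see Chen et al., 2021).

Our first lower bound adapts the hide-and-seek argument of Shamir (2014). See Acharya et al. (2021) for related bounds in convex optimization. The second builds on the multi-peak functions of Dobzinski and Vondrák (2013) and the smoothing used in symmetry-gap constructions (Vondrák, 2013).

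## 2. Preliminaries

For $x\in[0,1]^E$, the random set $R\sim x$ contains each $e$ independently with probability $x_e$. The multilinear extension of $F$ is $G(x)=\mathbb E_{R\sim x}F(R)$. It satisfies $\partial_eG(x)=\mathbb E_{R\sim x}[F(R\cup\{e\})-F(R\setminus\{e\})]$. The *non-oblivious gradient* is
$$g(x)=\int_0^1\mathrm e^{z-1}\nabla G(zx)\,dz .$$
Monotonicity and submodularity give $0\le g_e(x)\le F(\{e\})$.

**Matroids.** We delete loops, so every singleton is independent. The matroid polytope $P$ is the convex hull of the indicator vectors of independent sets. Given $x\in P$, swap rounding produces a random $S\in\mathcal I$ with $\mathbb E[F(S)]\ge G(x)$, without access to $F$ (Chekuri et al., 2010).

## 3. Optimal client participation in $O(\log m)$ rounds

The algorithms of Rafiey et al. (2025) estimate every marginal accurately in every round. Our whole budget is roughly the cost of one such estimate, so an individual round is very noisy. We use mirror ascent to average the noise across rounds, and we query an element more often as its fractional weight grows.

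The main obstacle to using few rounds is that marginals differ widely in size and change over time. We therefore keep several copies of each element, and each copy softly truncates the estimated gradient at its own scale. Truncation may discard most of an element's cumulative gradient. However, at the right scale it amounts to deleting that element from the optimum with probability $O(\varepsilon)$. By submodularity, this costs only $O(\varepsilon)\mathtt{OPT}$.

Rescale so that $\lambda=1$. The copies are indexed by $j\in\{0,\dots,J\}$, and the iterates lie in
$$Y=\{y\ge0: x(y)\in P\},\qquad x(y)_e=\sum_jy_{e,j}.$$
For weights $c_j,\kappa>0$, the regularizer is $\Psi(y)=\sum_{e,j}\big[c_j(y_{e,j}\ln y_{e,j}-y_{e,j})-2\kappa\sqrt{y_{e,j}}\big]$. Its Bregman divergence is
$$B(u,y)=\sum_{e,j}\Big[c_j\Big(u_{e,j}\ln\frac{u_{e,j}}{y_{e,j}}-u_{e,j}+y_{e,j}\Big)+\kappa\frac{(\sqrt{u_{e,j}}-\sqrt{y_{e,j}})^2}{\sqrt{y_{e,j}}}\Big].\tag{2}$$

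---

**Algorithm 1: Federated multi-scale ascent with $b$ bits**

**Input:** $\mathcal M,\rho,b,\varepsilon$. Put $\gamma=\varepsilon/20$ and $L=\ln(\mathrm em/r)$.

1. *Calibration round.* Draw $\lceil\rho/\gamma\rceil$ clients. Client $i$ sends one random bit with mean $\max_ef_i(\{e\})$. With $\hat\mu$ the average of these bits, set
$$U=\min\{1,\max\{2\hat\mu,1/\rho\}\},\qquad\rho'=\min\{\rho,3mr/U\}.$$

2. *Parameters.* Set
$$J=\lceil\log_2(\rho'U)\rceil,\qquad T=\Big\lceil\frac{L+J}{\gamma^2}\Big\rceil,\qquad\sigma=\frac{\gamma T}{\rho'},\qquad K=\Big\lceil\frac{L+m/b}{\gamma\sigma}\Big\rceil,$$
$$c_j=2^j\sigma/L,\qquad\kappa=\sigma\sqrt{r/m},\qquad w_{e,j}=4^{-j}r/m .$$
Start from $y^1=\arg\min_{y\in Y}B(y,w)$.

3. **For** $t=1,\dots,T$:

   (a) Put $x^t=x(y^t)$ and $q^t_e=\min\{1,\,b\sqrt{x^t_e/(mr)}\}$.

   (b) Draw $K$ clients. Independently for each, draw $z$ uniformly from $[0,1]$ and $R\sim zx^t$. Independently of these, draw a set $D$ with $|D|\le b$ and $\Pr[e\in D]=q_e^t$. Send $(z,R,D)$ to the client.

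   (c) For each $e\in D$, client $i$ returns one random bit with mean $\mathrm e^{z-1}\big(f_i(R\cup\{e\})-f_i(R\setminus\{e\})\big)$.

   (d) Let $\hat g^t_e$ be the sum of the bits returned for $e$, divided by $Kq_e^t$. Set
$$a^t_{e,j}=c_j+\frac{\kappa}{\sqrt{y^t_{e,j}}},\qquad\phi^t_{e,j}=\frac{\hat g_e^t}{1+\hat g_e^t/a^t_{e,j}}.$$

   (e) Update $y^{t+1}=\arg\max_{y\in Y}\{\langle\phi^t,y\rangle-B(y,y^t)\}$.

**Output:** the swap rounding of $x^t$, for a uniformly random $t\in[T]$.

---

The set $D$ exists because $\sum_e\sqrt{x_e^t}\le\sqrt{mr}$. Hence $\sum_eq_e^t\le b$, so $q^t$ is a convex combination of indicator vectors of sets of size at most $b$. Each client makes at most $b+1$ function evaluations in step 3, and the server solves one separable convex program per round.

**Different choices of $N$ and $b$.** For $b\le m/L$, the total upload is $O(\rho m/\varepsilon^2)$ bits, and it can be divided freely between the number of clients and the message length. Beyond that point, longer messages reduce our client bound by at most a constant factor.

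**The role of $\rho$.** The sample sizes of Rafiey et al. (2025) are proportional to $(r\lambda)^2$ divided by the square of the additive error. This is how $\rho^2$ enters Table 1. If $\lambda\le\mathtt{OPT}$, one may take $\rho=r$. We keep $\rho$ explicit because this inequality can fail, for example when most clients value nothing.

**Theorem 3.1 (Approximation, clients and rounds).** *Let $\mathcal M$ be a matroid of rank $r$ on $m$ elements, and assume (1). For every $\varepsilon\in(0,1/2)$ and every integer $b\ge1$, Algorithm 1 returns $S\in\mathcal I$ with*
$$\mathbb E[F(S)]\ge(1-1/\mathrm e-\varepsilon)\,\mathtt{OPT}.$$
*If $F$ is modular, then $\mathbb E[F(S)]\ge(1-\varepsilon)\mathtt{OPT}$.*

*Moreover, the algorithm draws $N=O\big(\rho\varepsilon^{-2}(m/b+\log(\mathrm em/r))\big)$ clients in total, and each sends one message of at most $b$ bits. The number of rounds is $O\big(\varepsilon^{-2}\log(\mathrm e\min\{m,\rho m/r\})\big)$.*

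The guarantee can also be made to hold with high probability. For fixed $\varepsilon$ and $\delta$, this changes the number of clients by a constant factor.

**Corollary 3.2.** *Let $\delta\in(0,1)$ and $k=\lceil\varepsilon^{-1}\ln(2/\delta)\rceil$. Using $k$ parallel runs, followed by one round with $O(k\rho\varepsilon^{-2}\log(k/\delta))$ one-bit clients, the server obtains $F(S)\ge(1-1/\mathrm e-4\varepsilon)\mathtt{OPT}$ with probability at least $1-\delta$.*

## 4. Matching lower bounds

Both lower bounds hold for the cardinality constraint $|S|\le r$, and both allow full interaction. The clients write bits on a public board, and the board and the shared randomness determine who speaks next. A client may speak many times, provided it writes at most $b$ bits overall.

The first construction hides $r$ valuable elements, and only a $\Theta(1/\rho)$ fraction of the clients carry information about them.

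**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let $\alpha\in(0,1)$, $\rho\ge2$ and $m\ge\mathrm e^{8/\alpha}r$. Every $(N,b)$-protocol with ratio $\alpha$, even if only on modular client functions, has*
$$N\ge\frac{c\,\alpha^8}{(1-\alpha)^2}\;\rho\Big(\frac mb+\ln\frac mr\Big).$$

Constant $\alpha$ shows that the client bound of Theorem 3.1 is optimal at fixed accuracy. Taking $\alpha=1-\varepsilon$ shows that it is optimal in all parameters for the modular guarantee.

This does not yet show that ratio $1-1/\mathrm e-\varepsilon$ needs $\varepsilon^{-2}$ clients, since a small estimation error is harmless at that ratio on modular instances. Our second construction forces a loss of almost $1/\mathrm e$ through the bit constraint, and adds a statistical loss to it.

**Theorem 4.2.** *There are absolute constants $c,C>0$ with the following property. Let $0<\varepsilon\le1/20$, $\rho\ge5$, $r\ge\varepsilon^{-C}$, $m/r\ge\varepsilon^{-C}$ and $b\le(m/r)^{\sqrt r}$. Every $(N,b)$-protocol with ratio $1-1/\mathrm e-\varepsilon$ has*
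$$N\ge c\,\rho\,\varepsilon^{-2}\ln(m/r).$$

The permitted range of $b$ includes all $b\le m$. All proofs are in Appendix A.

## 5. Conclusion and discussion

At fixed accuracy and for $m/r$ above a constant, federated monotone submodular maximization over a matroid takes $\Theta(\rho(m/b+\log(m/r)))$ clients. This number is attained with a ratio arbitrarily close to $1-1/\mathrm e$, in $O(\log m)$ rounds, from aggregated replies alone.

**Accuracy.** For ratio $1-1/\mathrm e-\varepsilon$, we have shown that $\varepsilon^{-2}$ is necessary in the logarithmic term. In the term $m/b$, we have shown it only for ratio $1-\varepsilon$ on modular objectives.

**Rounds.** We do not claim that the number of rounds is optimal. When $r=o(\log m)$, the greedy protocol of Rafiey et al. (2025) uses fewer rounds than ours.

## References

Acharya, J., Canonne, C. L., Mayekar, P., and Tyagi, H. Information-constrained optimization: can adaptive processing of gradients help? In *NeurIPS*, 2021.

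Audibert, J.-Y., Bubeck, S., and Lugosi, G. Regret in online combinatorial optimization. *Math. Oper. Res.*, 2014.

Balkanski, E., Rubinstein, A., and Singer, Y. An optimal approximation for submodular maximization under a matroid constraint in the adaptive complexity model. In *STOC*, 2019.

Bubeck, S., Devanur, N. R., Huang, Z., and Niazadeh, R. Online auctions and multi-scale online learning. In *EC*, 2017.

Călinescu, G., Chekuri, C., Pál, M., and Vondrák, J. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 2011.

Chekuri, C. and Quanrud, K. Parallelizing greedy for submodular set function maximization in matroids and beyond. In *STOC*, 2019.

Chekuri, C., Vondrák, J., and Zenklusen, R. Dependent randomized rounding via exchange properties of combinatorial structures. In *FOCS*, 2010.

Chen, L., Luo, H., and Wei, C.-Y. Impossible tuning made possible: a new expert algorithm and its applications. In *COLT*, 2021.

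Dobzinski, S. and Vondrák, J. Communication complexity of combinatorial auctions with submodular valuations. In *SODA*, 2013.

Ene, A., Nguyen, H. L., and Vladu, A. Submodular maximization with matroid and packing constraints in parallel. In *STOC*, 2019.

Filmus, Y. and Ward, J. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM J. Comput.*, 2014.

Hassani, H., Soltanolkotabi, M., and Karbasi, A. Gradient methods for submodular maximization. In *NeurIPS*, 2017.

Mokhtari, A., Hassani, H., and Karbasi, A. Conditional gradient method for stochastic submodular maximization: closing the gap. In *AISTATS*, 2018.

Rafiey, A. Decomposable submodular maximization in federated setting. In *ICML*, 2024.

Rafiey, A., Namani, S., and Charalambides, N. Federated submodular maximization: improved communication rounds and bit complexity. In *ICML Workshop on Collaborative and Federated Agentic Workflows*, 2025.

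Shamir, O. Fundamental limits of online and distributed algorithms for statistical learning and estimation. In *NeurIPS*, 2014.

Terao, T. Nearly-linear query algorithm for submodular maximization subject to a matroid constraint. arXiv:2611.05021, 2026.

Tran, D. A., Truong, D., and Le, D. DeFSM: robust and efficient decentralization of federated submodular maximization. arXiv:2611.11866, 2026.

Vondrák, J. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.*, 2013.

Wang, Y., Zhou, T., Chen, C., and Wang, Y. Federated submodular maximization with differential privacy. *IEEE Internet of Things Journal*, 2023.

Zhang, Q., Deng, Z., Chen, Z., Hu, H., and Yang, Y. Stochastic continuous submodular maximization: boosting via non-oblivious function. In *ICML*, 2022.

## A. Missing proofs

We begin with two known facts and include their short proofs.

**Lemma A.1** (Zhang et al., 2022). *For $x\in[0,1]^E$ and $Q\subseteq E$,*
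$$\langle g(x),\mathbf 1_Q-x\rangle\ge(1-1/\mathrm e)F(Q)-G(x).$$

*Proof.* Put $h(z)=G(zx)$. Monotonicity and submodularity give
$$\sum_{e\in Q}\partial_eG(zx)\ge\mathbb E_{R\sim zx}[F(R\cup Q)-F(R)]\ge F(Q)-h(z).$$
Also $\langle\nabla G(zx),x\rangle=h'(z)$. The left side of the claim is therefore at least
$$\int_0^1\mathrm e^{z-1}\big(F(Q)-h(z)-h'(z)\big)\,dz=(1-1/\mathrm e)F(Q)-h(1).\qquad\square$$

**Lemma A.2.** *If a random set $Q\subseteq O$ contains each $e\in O$ with probability at least $\pi$, then $\mathbb E[F(Q)]\ge\pi F(O)$.*

*Proof.* Order $O$, and let $\Delta_e\ge0$ be the marginal value of $e$ with respect to its predecessors in $O$. Then $\sum_{e\in O}\Delta_e=F(O)$, and submodularity gives $F(Q)\ge\sum_{e\in Q}\Delta_e$. Take expectations. $\square$

### A.1. Missing proofs from Section 3

Throughout, $\lambda=1$. We write $g^t=g(x^t)$, and $\mathbb E_t$ denotes expectation given everything before round $t$.

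**Lemma A.3 (Calibration).** *We always have $1\le\rho'U\le\min\{\rho,3mr\}$. With probability at least $1-4\gamma$,*
$$\max_eF(\{e\})\le U\quad\text{and}\quad r/\rho'\le\mathtt{OPT}.\tag{3}$$

*Proof.* The first claim follows from $\rho'U=\min\{\rho U,3mr\}$ and $1/\rho\le U\le1$.

Let $\mu=\mathbb E\hat\mu\le1$. Then
$$\frac1\rho\le\frac{\mathtt{OPT}}r\le\max_eF(\{e\})\le\mu\le\sum_eF(\{e\})\le m\,\mathtt{OPT}.$$
Chebyshev's inequality gives $\Pr[|\hat\mu-\mu|>\mu/2]\le4\gamma/(\rho\mu)\le4\gamma$. Outside this event, $\mu\le U\le3\mu$. Consequently $r/\rho'=\max\{r/\rho,\,U/(3m)\}\le\mathtt{OPT}$. $\square$

The next lemma compares the truncated gain of any fixed point with the untruncated gain of the algorithm. It holds on every execution.

**Lemma A.4.** *For every $u\in Y$,*
$$\sum_{t=1}^T\langle\phi^t,u\rangle\le B(u,w)+\sum_{t=1}^T\langle\hat g^t,x^t\rangle .$$

*Proof.* The set $Y$ contains a strictly positive point, and each partial derivative of $\Psi$ tends to $-\infty$ as its coordinate tends to zero. Hence all iterates are strictly positive. First-order optimality and the three-point identity for Bregman divergences give $B(u,y^1)\le B(u,w)$ and
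$$\langle\phi^t,u\rangle\le B(u,y^t)-B(u,y^{t+1})+\big[\langle\phi^t,y^{t+1}\rangle-B(y^{t+1},y^t)\big].\tag{4}$$

We bound the bracket one coordinate at a time. Abbreviate $y=y^t_{e,j}$, $s=y^{t+1}_{e,j}$, $a=a^t_{e,j}$ and $\hat g=\hat g^t_e$. From $\ln\sqrt{s/y}\ge1-\sqrt{y/s}$ we get
$$s\ln(s/y)-s+y\ge(\sqrt s-\sqrt y)^2.$$
By (2), this coordinate therefore contributes at least $a(\sqrt s-\sqrt y)^2$ to $B(y^{t+1},y^t)$. For $\hat g>0$, Cauchy–Schwarz gives
$$s=\big((\sqrt s-\sqrt y)+\sqrt y\big)^2\le\Big(\frac1a+\frac1{\hat g}\Big)\big(a(\sqrt s-\sqrt y)^2+\hat gy\big).$$
Since $1/\phi^t_{e,j}=1/a+1/\hat g$, we obtain
$$\phi^t_{e,j}\,s-a(\sqrt s-\sqrt y)^2\le\hat gy.$$
This also holds for $\hat g=0$. Thus the bracket in (4) is at most $\langle\hat g^t,x^t\rangle$. Sum over $t$ and use $B\ge0$. $\square$

Next we show that sampling noise costs only a factor $1-\gamma$.

**Lemma A.5 (Unbiasedness and truncation).** *For all $t,e,j$, we have $\mathbb E_t\hat g_e^t=g_e^t$ and*
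$$\mathbb E_t\,\phi^t_{e,j}\ge(1-\gamma)\frac{c_j\,g_e^t}{c_j+g_e^t}.$$

*Proof.* Drop the superscript $t$ and write $a=a_{e,j}$. Count a client that is not asked about $e$ as returning $0$. The $K$ replies for $e$ are then independent bits with mean $q_eg_e$. Hence
$$\mathbb E_t\hat g_e=g_e,\qquad\mathbb E_t\hat g_e^2\le g_e^2+\frac{g_e}{Kq_e}.$$
The choice of $K$ gives $1/K\le\gamma c_0$ and $\sqrt{mr}/(bK)\le\gamma\kappa$. Since $x_e\ge y_{e,j}$,
$$\frac1{Kq_e}\le\frac1K+\frac{\sqrt{mr}}{bK\sqrt{x_e}}\le\gamma a .$$
By Cauchy–Schwarz and $a\ge c_j$,
$$g_e^2\le\mathbb E_t[\phi_{e,j}]\cdot\mathbb E_t\big[\hat g_e(1+\hat g_e/a)\big]\le\mathbb E_t[\phi_{e,j}]\cdot g_e\,(1+\gamma+g_e/c_j).$$
For $g_e>0$, the claim follows from $1+\gamma+g_e/c_j\le(1+g_e/c_j)/(1-\gamma)$. For $g_e=0$ it is trivial. $\square$

*Proof of Theorem 3.1.* We first count resources, and then prove the approximation guarantee in three steps.

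**1. Clients and rounds.** There are $T+1$ rounds. Lemma A.3 gives $0\le J\le\lceil\log_2\min\{\rho,3mr\}\rceil$, which yields the round bound. It also gives $T=O(\rho L/\gamma^2)$. The number of clients is
$$\lceil\rho/\gamma\rceil+KT\le\lceil\rho/\gamma\rceil+\frac{\rho(L+m/b)}{\gamma^2}+T=O\Big(\frac{\rho(L+m/b)}{\varepsilon^2}\Big).$$

**2. Choosing a scale for each optimal element.** Condition on a calibration outcome satisfying (3). Let $O$ be an optimal set. Let $\bar{\mathbb E}$ denote expectation over the remaining randomness and a uniform $t\in[T]$. Define the deterministic numbers
$$d_{e,j}=\bar{\mathbb E}\Big[\frac{g_e^t}{c_j+g_e^t}\Big].$$
We have $g^t_e\le U$ and $c_J\ge U\gamma T/L\ge U/\gamma$, so $d_{e,J}\le\gamma$. For $e\in O$, let $j(e)$ be the least $j$ with $d_{e,j}\le\gamma$. Put
$$v_e=c_{j(e)}\,d_{e,j(e)},\qquad v=\sum_{e\in O}v_e .$$
If $j(e)\ge1$, then $d_{e,j(e)}\ge d_{e,j(e)-1}/2>\gamma/2$, and therefore
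$$c_{j(e)}\le2v_e/\gamma.\tag{5}$$

Let $u\in Y$ be the indicator vector of $\{(e,j(e)):e\in O\}$. This vector depends on the distribution of the execution but not on its outcome. Lemma A.5 therefore gives $\bar{\mathbb E}\langle\phi^t,u\rangle\ge(1-\gamma)v$.

**3. Bounding the divergence.** A coordinate with $u_{e,j}=0$ contributes
$$c_jw_{e,j}+\kappa\sqrt{w_{e,j}}\le2\sigma\,2^{-j}r/m$$
to $B(u,w)$. These contributions sum to at most $4\sigma r$.

Since $w_{e,j}\le1$, a coordinate with $u_{e,j}=1$ contributes at most
$$c_j\ln\frac1{w_{e,j}}+\frac{\kappa}{\sqrt{w_{e,j}}}\le c_j(L+2j)+c_jL=2c_j(L+j).$$
For $j=0$ this equals $2\sigma$. For $j\ge1$ it is at most $4\gamma Tv_e$, by (5) and $L+J\le\gamma^2T$. Using (3), we conclude that
$$B(u,w)\le6\sigma r+4\gamma Tv\le\gamma T(6\,\mathtt{OPT}+4v).$$
Take expectations in Lemma A.4 and divide by $T$ to get
$$(1-5\gamma)v\le\bar{\mathbb E}\langle g^t,x^t\rangle+6\gamma\,\mathtt{OPT}.\tag{6}$$

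**4. Truncation as random deletion.** For the analysis only, define a random set $Q\subseteq O$. Given $t$ and the execution, include each $e\in O$ with probability
$$(1-5\gamma)\frac{c_{j(e)}}{c_{j(e)}+g_e^t}.$$
Then $\bar{\mathbb E}\langle g^t,\mathbf 1_Q\rangle=(1-5\gamma)v$, so (6) becomes
$$\bar{\mathbb E}\langle g^t,\mathbf 1_Q-x^t\rangle\le6\gamma\,\mathtt{OPT}.\tag{7}$$
Overall, $e$ lies in $Q$ with probability $(1-5\gamma)(1-d_{e,j(e)})\ge1-6\gamma$. Lemma A.2 gives $\bar{\mathbb E}F(Q)\ge(1-6\gamma)\mathtt{OPT}$. Lemma A.1 holds for every realization of $(x^t,Q)$, so (7) yields
$$\bar{\mathbb E}\,G(x^t)\ge\big((1-1/\mathrm e)(1-6\gamma)-6\gamma\big)\mathtt{OPT}\ge(1-1/\mathrm e-10\gamma)\mathtt{OPT}.$$

If $F$ is modular, then $\langle g^t,\mathbf 1_Q-x^t\rangle=(1-1/\mathrm e)(F(Q)-G(x^t))$. In that case (7) gives $\bar{\mathbb E}G(x^t)\ge(1-16\gamma)\mathtt{OPT}$.

Rounding loses nothing in expectation, and a failed calibration costs at most $4\gamma\,\mathtt{OPT}$. Since $\varepsilon=20\gamma$, both guarantees follow. $\square$

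*Proof of Corollary 3.2.* Since $F(S)\le\mathtt{OPT}$ always, each run reaches value $(1-1/\mathrm e-2\varepsilon)\mathtt{OPT}$ with probability at least $\varepsilon$. Some run does so with probability at least $1-\delta/2$.

For each output $S$, ask $O(\rho\varepsilon^{-2}\log(k/\delta))$ new clients for a bit with mean $f_i(S)/r\in[0,1]$. We have $F(S)/r\le\mathtt{OPT}/r$ and $\mathtt{OPT}/r\ge1/\rho$. By Chernoff and union bounds, with probability at least $1-\delta/2$ all $k$ values are estimated within $\varepsilon\,\mathtt{OPT}$. Return the set with the largest estimate. $\square$

### A.2. Missing proofs from Section 4

We specify an instance by a finite distribution over client functions, whose probabilities are the weights $p_i$. In both constructions a client is *informed* with probability $p$, and otherwise holds the zero function. An informed client's function is determined by a vector $X$ of independent bits. We include all random coins of the protocol in its transcript $\Pi$.

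**Lemma A.6.** *Let $I$ be a set of coordinates of $X$ that have mean $\beta\in(0,1/2]$, and let $\mathbb P$ be the law of $\Pi$. For $k\in I$, let $\mathbb P_k$ be its law when the mean of coordinate $k$ is raised to $\beta+\Delta\le1-\beta$. Every $(N,b)$-protocol satisfies*
$$\frac1{|I|}\sum_{k\in I}\mathrm{TV}(\mathbb P,\mathbb P_k)\le\sqrt{\frac{\Delta^2Npb}{\beta^3|I|}}.$$

*Proof.* Condition on the coins and on the set $H$ of informed clients. These have the same law under all the measures considered. Only informed clients now cause the protocol tree to branch, so there are at most $2^{b|H|}$ transcripts.

The inputs leading to a given transcript form a product set over the clients. Hence
$$\frac{\mathbb P_k(\Pi)}{\mathbb P(\Pi)}=\prod_{i\in H}\ell_{ik},\qquad\ell_{ik}=1+\frac{\Delta(\pi_{ik}-\beta)}{\beta(1-\beta)},\qquad\pi_{ik}=\mathbb P(X_{ik}=1\mid\Pi).$$
Under $\mathbb P$ we have $\mathbb E\ell_{ik}=1$. Also $\ell_{ik}\ge(1-\beta-\Delta)/(1-\beta)\ge\beta$. Using $-\ln\ell\le(1-\ell)+(1-\ell)^2/\ell$ and then Pinsker's inequality,
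$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_k)\le\frac{4\Delta^2}{\beta^3}\sum_{i\in H}\mathbb E(\pi_{ik}-\beta)^2\le\frac{2\Delta^2}{\beta^3}\sum_{i\in H}\mathrm I(X_{ik};\Pi).$$
The bits $X_{ik}$ are independent. The sum of their mutual informations with $\Pi$ is thus at most the entropy of $\Pi$, which is at most $b|H|$.

Pinsker's and Jensen's inequalities now bound the average conditional total variation distance by $\sqrt{\Delta^2b|H|/(\beta^3|I|)}$. Average over the conditioning, using concavity and $\mathbb E|H|=Np$. $\square$

*Proof of Theorem 4.1.* Put $p=2/\rho$, $\beta=\alpha^2/2$ and $\Delta=1/2-\beta\le1-\alpha$. Given $O\subseteq E$, an informed client holds $f(S)=\sum_{e\in S}X_e$. Here $X_e$ has mean $1/2$ for $e\in O$ and mean $\beta$ otherwise.

If $|O|=r$, then $\mathtt{OPT}=pr/2=r/\rho$, so (1) holds with $\lambda=1$. Every feasible $S$ has $F(S)\le p(\beta r+\Delta|S\cap O|)$. Ratio $\alpha$ therefore forces
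$$\frac{\mathbb E|S\cap O|}r\ge\frac{\alpha/2-\beta}{\Delta}=\frac\alpha{1+\alpha}\ge\frac\alpha2 .$$

Choose a uniform set $O'$ of size $r-1$ and a uniform element $e\notin O'$. We compare two experiments.

- With $O=O'\cup\{e\}$, the element $e$ is uniform in $O$. Thus $\Pr[e\in S]\ge\alpha/2$.
- With $O=O'$, the output is independent of $e$ given $O'$. Thus $\Pr[e\in S]\le r/(m-r+1)\le2r/m\le\alpha/4$.

Apply Lemma A.6 for each $O'$, with $I=E\setminus O'$. It gives $\alpha/4\le\sqrt{2\Delta^2Npb/(\beta^3m)}$, that is,
$$Np\ge\frac{\alpha^8}{256\,\Delta^2}\cdot\frac mb .$$

For the second term, the KL divergence of the first experiment from the second is at most
$$Np\,\mathrm{KL}\big(\mathrm{Ber}(1/2)\,\|\,\mathrm{Ber}(\beta)\big)\le2Np\Delta^2/\beta,$$
even if all inputs are revealed. Data processing for the event $e\in S$ gives
$$\frac{2Np\Delta^2}\beta\ge\frac\alpha2\ln\frac m{2r}-\ln2\ge\frac\alpha4\ln\frac mr,$$
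where the last step uses $\ln(m/r)\ge8/\alpha$. Averaging the two lower bounds on $N$ proves the theorem. $\square$

Theorem 4.2 needs a function that is close to $1$ on a prescribed family of sets, and close to $1-\mathrm e^{-|S|/s}$ away from them.

**Lemma A.7.** *There is an absolute constant $c_*\in(0,1/10]$ with the following property. Let $0<\eta\le1/4$, $\zeta=c_*\eta^8$ and $s\ge2/\eta$. Let $\mathcal A$ be a family of subsets of a finite set $V$ whose pairwise intersections have size at most $\zeta s$. Then there is a monotone submodular $h_{\mathcal A}:2^V\to[0,1]$ with $h_{\mathcal A}(\emptyset)=0$ such that:*

*(a) $h_{\mathcal A}(\{v\})\le2/s$ for all $v\in V$;*

*(b) $h_{\mathcal A}(S)\ge\min\{1,|S\cap A|/s\}-\eta$ for all $A\in\mathcal A$;*

*(c) $h_{\mathcal A}(S)\le1-\mathrm e^{-|S|/s}+\eta$ whenever $|S|\le2s$ and $|S\cap A|\le\eta s$ for all $A\in\mathcal A$.*

*Moreover, a set $S$ with $|S|\le2s$ has $|S\cap A|>\eta s$ for at most $4/\eta^2$ members $A\in\mathcal A$.*

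*Proof.* Write $x(A)=\sum_{v\in A}x_v$, and work on the region $\Omega=\{x\in[0,1/s]^V:x(V)\le1/\eta\}$.

**1. Few members have large mass.** At any $x\in\Omega$, at most $4/\eta^2$ members satisfy $x(A)\ge\eta/2$. Otherwise take $k=\lfloor4/\eta^2\rfloor+1\le5/\eta^2$ of them. Since $k\zeta\le\eta/2$, inclusion–exclusion gives
$$x(V)\ge k\eta/2-k^2\zeta/2\ge k\eta/4>1/\eta,$$
a contradiction. Taking $x=\mathbf 1_S/s$ proves the last assertion of the lemma.

**2. An almost submodular function.** Define $\psi(t)=0$ on $[0,\eta]$ and
$$\psi(t)=-\ln(1+\eta-t)-(t-\eta)\quad\text{on }[\eta,1].$$
Continue $\psi$ along its tangent for $t\ge1$. It is continuously differentiable and nondecreasing. We have $\psi''=(1+\psi')^2$ on $(\eta,1)$, and $\psi''=0$ outside $[\eta,1]$. Put
$$\Phi(x)=x(V)+\sum_{A\in\mathcal A}\psi(x(A)).$$

Fix $v\ne v'$. Let $k$ be the number of members $A$ that contain both $v$ and $v'$ and have $x(A)>\eta$. With sums over these members, for $k\ge1$,
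$$\partial_{vv'}\Phi\le\sum_A\big(1+\psi'(x(A))\big)^2\le k-1+\Big(1+\sum_A\psi'(x(A))\Big)^2\le k-1+\partial_v\Phi\,\partial_{v'}\Phi .$$
For $k=0$ we have $\partial_{vv'}\Phi=0$. In both cases,
$$\partial_{vv'}(1-\mathrm e^{-\Phi})=\mathrm e^{-\Phi}\big(\partial_{vv'}\Phi-\partial_v\Phi\,\partial_{v'}\Phi\big)\le\binom k2.\tag{8}$$
On each rectangle in the coordinates $v,v'$, this holds off finitely many lines. That suffices for integration, since the first derivatives are Lipschitz.

**3. Correcting the overlaps.** Fix a smooth $\chi:[0,\infty)\to[0,1]$ that is $0$ on $[0,\eta/2]$ and $1$ on $[\eta,\infty)$, with $|\chi'|=O(1/\eta)$ and $|\chi''|=O(1/\eta^2)$. Summing over unordered pairs of distinct members, define
$$W(x)=\frac12\sum_{\{A,A'\}}\chi(x(A))\,\chi(x(A'))\,x(A\cap A')^2 .$$
By step 1, at most $8/\eta^4$ pairs contribute to $W$ or its derivatives at any point of $\Omega$. Each pair has $x(A\cap A')\le\zeta$. So the first derivatives of one term are $O(\zeta)$, and its mixed derivative is
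$$\chi(x(A))\,\chi(x(A'))\,\mathbf 1[v,v'\in A\cap A']+O(\zeta/\eta).$$
The leading expression is nonnegative, and it equals $1$ for each of the $\binom k2$ pairs of members counted in step 2. For a small enough absolute constant $c_*$, it follows that
$$|\partial_vW|\le\eta^3,\qquad\partial_{vv'}W\ge\binom k2-\eta^3.\tag{9}$$

Let $\Gamma(x)=\eta^3\big((1+1/\eta)\,x(V)-x(V)^2/2\big)$. On $\Omega$ we have $\partial_v\Gamma\ge\eta^3$, $\partial_{vv'}\Gamma=-\eta^3$ and $\Gamma\le\eta$. Set
$$\tilde h=1-\mathrm e^{-\Phi}+\Gamma-W.$$
By (8) and (9), $\tilde h$ is nondecreasing and has nonpositive mixed derivatives on $\Omega$. The function $\Gamma-W$ is nondecreasing and vanishes at zero, and $W\ge0$. Therefore
$$1-\mathrm e^{-\Phi}\le\tilde h\le1-\mathrm e^{-\Phi}+\Gamma\le1-\mathrm e^{-\Phi}+\eta.\tag{10}$$

**4. Truncation.** Define $h_{\mathcal A}(S)=\min\{1-\eta,\tilde h(\mathbf 1_S/s)\}$ for $|S|\le s/\eta$, and $h_{\mathcal A}(S)=1-\eta$ otherwise. If $|S|\ge s/\eta-2$, then $|S|/s\ge\ln(1/\eta)$, so (10) shows that $h_{\mathcal A}(S)=1-\eta$.

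It suffices to check monotonicity and submodularity on the sets between $S$ and $S\cup\{v,v'\}$. If $|S|\ge s/\eta-2$, all these values are equal. Otherwise all the corresponding points lie in $\Omega$, and we use the fact that truncating a monotone submodular function at a constant preserves both properties.

Finally, we apply (10). Under the hypothesis of (c), $\Phi=|S|/s$, which proves (c). On a singleton, $\Phi=1/s$ and $\Gamma\le1/s$, which proves (a). For (b), put $t=\min\{1,|S\cap A|/s\}$. We may assume $t\ge\eta$ and $|S|\le s/\eta$. Then $\mathrm e^{-\Phi}\le\mathrm e^{-t-\psi(t)}\le1+\eta-t$, as required. $\square$

*Proof of Theorem 4.2.* Set
$$\eta=\varepsilon/20,\quad\tau=9\varepsilon,\quad\beta=\eta^3,\quad p=5/\rho,\quad s=r/2,\quad q=\lfloor(m/r)^{1/3}\rfloor,$$
and let $\zeta=c_*\eta^8$. Taking $C$ large makes $r$ and $q$ exceed any fixed polynomial in $1/\varepsilon$. We derive a contradiction from
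$$3Np\tau^2\le\ln(q/4).\tag{11}$$
This proves the theorem, since $\ln(q/4)=\Omega(\ln(m/r))$.

**1. The instances.** Let $V=[r]\times[q]$, and identify each word in $[q]^r$ with its graph, an $r$-subset of $V$. Put $k=\lfloor\zeta s\rfloor+1$. A word agrees in at least $k$ positions with at most $\binom rkq^{r-k}\le(2\mathrm e/\zeta)^kq^{r-k}$ words. Greedy selection therefore gives a family $\mathcal C$ of words with pairwise intersections at most $\zeta s$ and
$$|\mathcal C|\ge\Big(\frac{\zeta q}{2\mathrm e}\Big)^k\ge q^{\zeta r/4}\ge(m/r)^{\sqrt r+2}.$$

Give each point of $V$ exactly $q^2$ copies in $E$. All functions ignore the remaining elements. For $S\subseteq E$, let $\pi(S)$ be the set of points that have a copy in $S$. An instance is specified by a word $A^*\in\mathcal C$ and one *good* copy of each point. We choose all of these uniformly and independently.

An informed client holds two random sets, with all membership decisions independent:

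- $\mathcal A\subseteq\mathcal C$ contains $A^*$ with probability $1-\beta$, and every other word with probability $\beta$.
- $Z\subseteq E$ contains each good copy with probability $1/2$, and every other copy with probability $(1-\tau)/2$.

Its function is $f(S)=h_{\mathcal A}(\pi(S\cap Z))$. This function is monotone and submodular, and its singleton values are at most $\lambda=4/r$.

Consider the $r$ good copies of the points of $A^*$. The number of them in $Z$ has mean $s$ and standard deviation $s/\sqrt r$. Lemma A.7(b) gives
$$\mathtt{OPT}/p\ge1-\beta-\eta-1/\sqrt r\ge1-3\eta.\tag{12}$$
In particular $r\lambda/\mathtt{OPT}\le5/p=\rho$, so (1) holds.

**2. The value of an output.** Fix $S$ with $|S|\le r$. Let $\xi(S)$ be the number of good copies in $S$, divided by $r$. Let
$$\mathcal N(S)=\{A\in\mathcal C:|\pi(S)\cap A|>\eta s\}.$$
By Lemma A.7, $|\mathcal N(S)|\le4/\eta^2$. If $A^*\notin\mathcal N(S)$, then $\mathcal A$ avoids $\mathcal N(S)$ with probability at least $1-4\eta$. Also $\mathbb E|S\cap Z|/s\le1-\tau(1-\xi(S))$. Lemma A.7(c), Jensen's inequality and $\mathrm e^x\ge1+x$ give
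$$\frac{F(S)}p\le1-\frac1{\mathrm e}-\frac{\tau(1-\xi(S))}{\mathrm e}+5\eta+\mathbf 1[A^*\in\mathcal N(S)].\tag{13}$$

**3. The protocol does not find $A^*$.** In the *null experiment*, $A^*$ belongs to $\mathcal A$ with probability $\beta$, like every other word. By (11) and the bound on $b$, we have $Npb\le\varepsilon^{-2}(m/r)^{\sqrt r+1}$.

Fix the good copies and apply Lemma A.6 with $I=\mathcal C$ and $\Delta=1-2\beta$. Averaged over $A^*$, the total variation distance between the true and null transcripts is at most
$$\sqrt{\varepsilon^{-2}\eta^{-9}\,r/m}\le\eta/2 .$$
The right side of (13) ranges over an interval of length at most $2$. Passing to the null experiment therefore changes its expectation by at most $\eta$.

In the null experiment $A^*$ is independent of $S$, so $\Pr[A^*\in\mathcal N(S)]\le4/(\eta^2|\mathcal C|)\le\eta$. Consequently,
$$\frac{\mathbb E F(S)}p\le1-\frac1{\mathrm e}-\frac{\tau\,(1-\mathbb E_{\rm null}\,\xi(S))}{\mathrm e}+7\eta.\tag{14}$$

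**4. The protocol misses many good copies.** Work in the null experiment. Fix a point $v$ and the good copies of all other points. Let $\mathbb Q_e$ be the law of all $N$ inputs when $e$ is the good copy of $v$. For distinct copies $e,e'$ of $v$, only two bits of an informed client change their law. Hence
$$\mathbb E_{\mathbb Q_{e'}}\Big(\frac{d\mathbb Q_e}{d\mathbb Q_{e'}}\Big)^2=\Big(1-p+p\,\frac{1+\tau^2}{1-\tau^2}\Big)^N\le\mathrm e^{3Np\tau^2}\le\frac q4,$$
using $\tau\le1/2$ and (11).

Cauchy–Schwarz gives $\mathbb Q_e(e\in S)^2\le(q/4)\,\mathbb Q_{e'}(e\in S)$, which also holds for $e'=e$. Average over $e'$ and over the other good copies. By Jensen's inequality,
$$\Pr[e\in S\mid e\text{ is good}]\le\tfrac12\sqrt{q\Pr[e\in S]}.$$
There are $rq^3$ copies, each good with probability $q^{-2}$, and $\sum_e\Pr[e\in S]\le r$. A further application of Cauchy–Schwarz yields
$$r\,\mathbb E_{\rm null}\,\xi(S)\le\frac{\sqrt q}{2q^2}\sqrt{rq^3\cdot r}=\frac r2 .$$

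Substituting this into (14) gives
$$\frac{\mathbb EF(S)}p\le1-\frac1{\mathrm e}-\frac{9\varepsilon}{2\mathrm e}+\frac{7\varepsilon}{20}<1-\frac1{\mathrm e}-1.3\,\varepsilon .$$
On the other hand, the assumed ratio and (12) give $\mathbb EF(S)/p\ge1-1/\mathrm e-1.15\,\varepsilon$. This contradiction shows that (11) is false. $\square$
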